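# How Fast Can the Filter Shrink in Tangent Distance Registration?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hierarchical tangent distance method aligns two images by alternating a linearization step with a reduction in the size of a low-pass filter. We ask how quickly this size can be reduced, and give a sharp answer for images with edges or rough texture. Let the image have roughness $\gamma\in(0,1)$, where $\gamma=1/2$ for edges, and let the local zoom factors lie in $[1/S,S]$. With Gaussian filters, the critical decay factor per step is $1-(2/(1+S^2))^\gamma$. Every slower geometric schedule tracks the solution down to the noise limit, for any smooth transformation model. Every schedule with a faster rate fails on a noiseless target shrunk by the factor $S$; in the similarity model it fails from almost every initial guess. We also optimize over the shape of the filter and show that the best possible factor is $\tanh(\gamma\log S)$. The limit comes from the non-commutativity of filtering and zooming. Once the two filters are matched, doubly exponential schedules converge.

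*Keywords.* Image registration, tangent distance, coarse-to-fine methods, filter schedule, convergence threshold.

## 1 Introduction

The tangent distance method estimates the transformation between two images by projecting the target onto a tangent space of the transformation manifold of the reference [1], [2]. In its hierarchical form, both images are smoothed, and the filter size $\rho$ is reduced as the estimate improves [3]. For images with edges the smoothing is indispensable, because the unfiltered manifold has no tangent space [5]. The sequence of filter sizes then controls both the cost and the accuracy of the algorithm.

Vural and Frossard [4] studied this sequence for smooth images. By minimizing an approximate error bound, they arrived at a geometric decay whose factor depends on the curvature, the noise and the initial error. They also observed that filtering does not commute with a change of scale, and modeled the discrepancy as additional noise. Their analysis gives no lower bound. It leaves open whether geometric decay is necessary, and whether the customary factor $1/2$ can be too fast.

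In this paper we determine the fastest possible decay. We consider images whose filtered gradient has norm of order $\rho^{-\gamma}$. For them, the discrepancy caused by a zoom $s$ multiplies the tangent distance step by a gain $\kappa(s)\neq1$, however small the filter is. Each step therefore leaves a fixed fraction of the error uncorrected. If the filter shrinks faster than the error, the steps become too short to reach the solution.

We first turn this mechanism into a threshold. **For Gaussian filters and zoom factors in $[1/S,S]$, the critical decay factor is**
$$r^*=1-\Big(\frac{2}{1+S^2}\Big)^{\gamma}.\tag{1}$$
The upper bound holds for arbitrary smooth transformation models, and the lower bound holds for arbitrary schedules. The threshold depends on the image only through $\gamma$. For images with edges, **halving the filter at every step works for $S<\sqrt7$ and fails for $S>\sqrt7$.**

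We then ask whether another kernel allows a faster pyramid. **The infimum of the critical factor over monotone radial filters is $\tanh(\gamma\log S)$.** The Gaussian reaches this value in the limit $\gamma\to1$, which corresponds to the $1/|\xi|^2$ power spectrum commonly used to model natural images.

Section 2 describes the setting. Section 3 analyzes one step of the method, and Section 4 establishes the threshold. Section 5 treats the choice of filter. Section 6 discusses earlier work, and Section 7 concludes. All proofs are in the appendices.

## 2 Hierarchical Registration with Tangent Distance

Let $p\in L^2(\mathbb R^2)$ be a real, compactly supported reference image. A transformation model is a smooth family of diffeomorphisms $a_\lambda$ of the plane, with $\lambda$ in an open subset of $\mathbb R^d$. We assume that, locally uniformly in $\lambda$, the spatial derivatives $Da_\lambda$, $(Da_\lambda)^{-1}$ and $D^2a_\lambda$ are bounded, and all derivatives in $(\lambda,x)$ grow at most polynomially in $x$. This includes affine models and finite-dimensional nonrigid models. The target is
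$$q=p\circ a_{\lambda_o}+n,\qquad \|n\|\le\nu,$$
where $\|\cdot\|$ is the $L^2$ norm.

Write $b_\lambda=a_\lambda^{-1}$. The *zoom factors* are the singular values of $Db_{\lambda_o}$ on the support of $p$, and $[s_-,s_+]$ denotes an interval containing them. The target *has zoom $s$* if $b_{\lambda_o}(y)=sRy+t$ for a rotation $R$ and a translation $t$.

A *filter* is a radial Schwartz function $\phi$ with Fourier transform $h(|\xi|)$, where $h$ is nonincreasing and $h(0)=1$. Let $F_\rho$ be convolution with $\rho^{-2}\phi(\cdot/\rho)$. The Gaussian filter of [4] has $h(u)=e^{-u^2/4}$, and we write $G_\rho$ for $F_\rho$ in that case.

As in [4], each image is filtered in its own coordinates: $\hat q=F_\rho q$ and $\hat p_\lambda=(F_\rho p)\circ a_\lambda$. The tangent distance step is
$$T_\rho(\lambda)=\lambda+\mathcal G^{-1}g,\qquad \mathcal G_{ij}=\langle\partial_i\hat p_\lambda,\partial_j\hat p_\lambda\rangle,\qquad g_i=\langle\hat q-\hat p_\lambda,\partial_i\hat p_\lambda\rangle.\tag{2}$$
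A *schedule* is a sequence of sizes $\rho_k>0$, and a *run* is a sequence $\lambda_{k+1}=T_{\rho_k}(\lambda_k)$. Its error is $e_k=|\lambda_k-\lambda_o|$. The index $k$ counts steps, so a schedule may repeat a size. A run *converges* if it is defined for all $k$ and $e_k\to0$.

We make two assumptions throughout.

**Assumption 1 (roughness).** For some $\gamma\in(0,1)$ and every smooth compactly supported vector field $W$, the finite limit
$$Q_0(W)=\lim_{\rho\to0}\rho^{2\gamma}\|W\cdot\nabla G_\rho p\|^2\tag{3}$$
exists.

The limit depends only on the values of $W$ near the support of $p$, by (A.1) below. It therefore extends to the velocity fields $V_v=(\partial_va_\lambda)\circ b_\lambda$ of the model, where $v\in\mathbb R^d$.

**Assumption 2 (nondegeneracy).** At $\lambda=\lambda_o$, we have $Q_0(V_v)>0$ for all $v\ne0$.

Together, these imply that $\rho^{2\gamma}$ times the metric tensor has a positive definite limit. Two standard image models satisfy Assumption 1.

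**Proposition 1.**

(i) *Let $p$ be bounded, with distributional gradient $w+j\,\mathbf n\,d\ell|_\Gamma$. Here $w\in L^2$, the edge set $\Gamma$ is a finite union of regular $C^1$ arcs meeting only at endpoints, $\mathbf n$ is the unit normal, and the jump $j$ is bounded and continuous on each arc. Then Assumption 1 holds with $\gamma=1/2$ and*
$$Q_0(W)=(2\pi)^{-1/2}\int_\Gamma j^2\,(W\cdot\mathbf n)^2\,d\ell .$$

(ii) *Let $p=\zeta X$, where $\zeta\in C_c^\infty$ and $X$ is a centered stationary Gaussian field with spectral density $(1+|\xi|^2)^{\gamma-2}$. Almost surely, Assumption 1 holds with $Q_0(W)=c\int\zeta^2|W|^2$ for a constant $c>0$.*

The proof is in Appendix E. In case (i), Assumption 2 says that no motion of the model slides along all the edges. A single polygon is enough for the affine model.

## 3 Analysis of One Step

Define the *gain* of the filter at zoom $s$ by
$$\kappa(s)=\frac{\int_0^\infty h(u)\,h(u/s)\,u^{2\gamma-1}\,du}{\int_0^\infty h(u)^2\,u^{2\gamma-1}\,du}.\tag{4}$$
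It is nondecreasing, and $\kappa(1)=1$. The Cauchy–Schwarz inequality gives $\kappa(s)\le s^\gamma$. For the Gaussian filter,
$$\kappa(s)=\Big(\frac{2s^2}{1+s^2}\Big)^\gamma.\tag{5}$$

The step (2) is invariant under linear changes of parameters. We choose them so that $\rho^{2\gamma}\mathcal G(\lambda_o)\to I$, which is possible by Lemma 3 in Appendix A. Constants may depend on $p$, $\lambda_o$, the model and the filter. With $e=|\lambda-\lambda_o|$, the symbol $o(1)$ refers to the limit $(e,\rho)\to(0,0)$, with no restriction on $e/\rho$.

**Proposition 2.** *The following hold for small $e$ and $\rho$.*

(a) *The noise changes $T_\rho(\lambda)$ by at most $C\nu\rho^\gamma$, and*
$$|T_\rho(\lambda)-\lambda|\le C\rho^\gamma\big((e+\rho)^{1-\gamma}+\nu\big).$$

*If $\nu=0$, then moreover:*

(b) $|T_\rho(\lambda_o)-\lambda_o|=o(\rho)$.

(c) *$DT_\rho(\lambda)=I-K_\rho+O(e/\rho)+o(1)$, where $K_\rho$ is a symmetric matrix with eigenvalues in $[\kappa(s_-)-o(1),\ \kappa(s_+)+o(1)]$.*

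(d) *If the target has zoom $s$, then $\|I-DT_\rho(\lambda)\|\le\kappa(s)+o(1)$.*

Proposition 2 is proved in Appendix B. Parts (b) and (c) separate the two effects of non-commutativity. The bias is negligible compared with the filter size, while the change in the gain persists. A shrunken target looks too blurred in the coordinates of the reference, so the step undershoots. A magnified target makes it overshoot.

Part (d) is the key to the lower bound. It holds on a fixed neighborhood of $\lambda_o$, including the region $e\gg\rho$ where the linearization is invalid.

## 4 Convergence Analysis

### 4.1 Schedules that track the solution

Set
$$\alpha=\max\{1-\kappa(s_-),\ \kappa(s_+)-1\}.$$

**Theorem 1.** *Let $\alpha<r<1$. For every sufficiently small $\delta>0$ there are $\rho_*,C_0>0$ such that*
$$e_k\le\delta\rho_k\quad\Longrightarrow\quad e_{k+1}\le\delta\rho_{k+1}$$
*whenever $C_0\,\nu^{1/(1-\gamma)}\le\rho_k\le\rho_*$ and $\rho_{k+1}\ge r\rho_k$.*

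We say that a run with $e_k\le\delta\rho_k$ *tracks* the solution. Without noise, the schedule $\rho_k=r^k\rho_0$ with $\rho_0\le\rho_*$ thus converges from every initial guess within $\delta\rho_0$ of $\lambda_o$.

With noise, stopping at $\rho_k\asymp\nu^{1/(1-\gamma)}$ gives an error $O(\nu^{1/(1-\gamma)})$. No estimator has a better worst-case order, since (A.4) shows that parameters this close can produce the same noisy target. The noise determines where the schedule should stop, but does not affect its admissible speed.

### 4.2 Schedules that are too fast

For a target with zoom $s$ we take $s_\pm=s$, so that $\alpha=|1-\kappa(s)|$.

**Theorem 2.** *Let the target be noiseless with zoom $s$, and let the schedule satisfy $\limsup\rho_k^{1/k}<\min\{\alpha,1\}$.*

(i) *For every sufficiently small $\delta$ and all large $k$, at most one value of $\lambda_k$ produces a run with $e_j\le\delta\rho_j$ for all $j\ge k$.*

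(ii) *If $s<1$, there is a neighborhood $\mathcal U$ of $\lambda_o$ such that, for all large $k$, at most one value of $\lambda_k\in\mathcal U$ produces a convergent run.*

*Furthermore, if $s<1$, then for every schedule tending to zero, any two runs with $\limsup e_k^{1/k}<\alpha$ coincide after finitely many steps.*

Part (i) shows that Theorem 1 is sharp. Part (ii) shows that, for a shrunken target, a fast schedule loses convergence altogether. The last statement identifies $\alpha$ as the best rate for the error itself. In the similarity model, the conclusion extends to the whole parameter space and to arbitrarily large initial filters.

**Corollary 1.** *Use the Gaussian filter and the model $b_\lambda(y)=\sigma R_\theta y+t$, where $\lambda=(\sigma,\theta,t)$ and $\sigma>0$. Let the target be noiseless with zoom $s<1$. If $\limsup\rho_k^{1/k}<1-\kappa(s)$, the initial guesses whose runs converge form a set of Lebesgue measure zero.*

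The failure also occurs in finite pyramids, in the presence of small noise, and when the sizes are chosen during the run.

**Theorem 3.** *Let the target have zoom $s<1$, and fix $0<r<\alpha$ and $\epsilon\in(0,1]$. There are $c,\rho_*>0$ such that every run with*
$$\rho_0\le\rho_*,\qquad\rho_k\le r^k\rho_0,\qquad\epsilon\rho_0\le e_0\le\rho_0,\qquad\nu\le c\rho_0^{1-\gamma}$$
*satisfies $e_k\ge c\rho_0$ for all $k$.*

Such a run never improves on its initial guess by more than a constant factor. The results of this section are proved in Appendix C.

## 5 Selection of the Filter

Suppose that the zoom factors are only known to lie in $[1/S,S]$, with $S>1$, and that the model contains the zooms $1/S$ and $S$. Put
$$r^*=\max\{1-\kappa(1/S),\ \kappa(S)-1\}.\tag{6}$$
Theorem 1 applies to every such target when $r^*<r<1$. Theorem 2 applies to one of the two extreme zooms when $r<\min\{r^*,1\}$. Thus $r^*$ is the critical decay factor for this range.

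**Theorem 4.**

(i) *For the Gaussian filter, $r^*=1-\kappa(1/S)$, which is the value (1).*

(ii) *The infimum of $r^*$ over all filters is $\tanh(\gamma\log S)$.*

The proof is in Appendix D. By (i), the binding case for the Gaussian is the shrunken target, so $r^*$ is the threshold for convergence as well as for tracking. The factor $1/2$ is above this threshold exactly when $S^2<2^{1+1/\gamma}-1$. It is therefore safe for every roughness when $S\le\sqrt3$.

The infimum in (ii) is approached by smooth approximations of $h(u)=e^{-u^{2\gamma}}$. For edges this is the Poisson filter, which extends the range of the dyadic schedule from $S<\sqrt7$ to $S<3$. No filter removes the obstruction to convergence, because $1-\kappa(1/S)\ge1-S^{-\gamma}>0$.

The obstruction does disappear if the target is refiltered according to the current zoom estimate.

**Proposition 3.** *In the similarity model with $\nu=0$, replace $\hat q$ in step $k$ by $F_{\sigma_k\rho_k}q$, where $\sigma_k$ is the scale component of $\lambda_k$. If $\rho_0$ is small, $e_0\le\rho_0^2$ and $\rho_{k+1}=\rho_k^{4/3}$, then $e_k\le\rho_k^2$ for all $k$.*

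Matched filters thus reach accuracy $\varepsilon$ in $O(\log\log(1/\varepsilon))$ steps. For a shrunken target, the unmatched method needs order $\log(1/\varepsilon)$ steps.

## 6 Discussion of Related Work

The closest work is [4], from which we take the algorithm, the question of choosing filter sizes, and the observation on non-commutativity. Its convergence conditions require bounded curvature of the unfiltered manifold, which excludes the images considered here. Wakin et al. [5] showed that edges make the manifold nondifferentiable and proposed a rapidly converging multiscale Newton method. They filter after transforming, so no mismatch arises. Proposition 3 is in the spirit of their method.

Other guarantees concern settings without a mismatch. Lefébure and Cohen [6] prove convergence for translations with dyadic ideal low-pass filters, and [7] analyzes the effect of smoothing on descent for translations. Kruse et al. [9] give a conditional guarantee for Newton steps with increasing bandwidth on the rotation group. Buchanan et al. [8] prove convergence for affine registration of spike images, using filters that compensate for the transformation.

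Dedeoglu, Kanade and Baker [10] showed that relative scaling biases registration and makes it asymmetric. They, and also Lee, Young and Gutierrez-Osuna [11], correct for this by modeling the blur. The idea of matching the filters is therefore not ours. The kernels $e^{-|\xi|^{2\gamma}}$ are those of the scale spaces studied in [12].

To our knowledge, none of these works gives a lower bound on the schedule, a sharp decay factor, or a filter that is optimal for this purpose. Our proofs use Karamata's theorem [13], Friedrichs' commutator estimate [14], and the standard device of freezing coefficients. Proposition 1 is a routine verification, and its second part follows the pattern of Baxter's theorem [15].

## 7 Conclusion

For images with edges or rough texture, the zoom between the two images imposes an exact limit on the speed of the hierarchical tangent distance method. We have computed this limit for every monotone radial filter and minimized it over the filter shape.

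The results concern fine scales in the continuous image model, and do not describe how to obtain the first coarse estimate. For an individual magnified target, we have shown that faster schedules lose tracking, but have not excluded convergence outside the tracking region. For an individual transformation that is not a similarity, Theorem 1 gives only an upper bound on the critical factor.

## Appendix A. Estimates on Filtered Images

We keep $\lambda$ in a small ball around $\lambda_o$ and take $\rho\le1$. Vector fields are smooth, with derivatives of polynomial growth. We write $f=O_w(t)$ if $\|(1+|y|)^mf\|\le C_mt$ for every $m$. Such bounds are preserved under multiplication by functions of polynomial growth and under composition with $a_\lambda$ or $b_\lambda$.

For an invertible matrix $B$, let $F^B_\rho$ be defined like $F_\rho$ with the kernel $\phi^B=|\det B|\,\phi(B\,\cdot)$. Its Fourier multiplier is $h(\rho|B^{-T}\xi|)$. In particular, $F_\rho^{sR}=F_{\rho/s}$.

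If $f\in L^2$ is supported in a fixed ball, then
$$W\cdot\nabla F_\rho f-F_\rho(W\cdot\nabla f)=\int\frac{W(y)-W(y-\rho z)}{\rho}\cdot\nabla\phi(z)\,f(y-\rho z)\,dz+F_\rho(f\operatorname{div}W).\tag{A.1}$$
By Minkowski's inequality, the right side has norm $O(\|f\|)$. The same holds for $F_\rho^B$.

Call $f\in L^2$ *regular* if it is supported in a fixed ball and
$$\|f(\cdot-z)-f\|\le C|z|^{1-\gamma}.\tag{A.2}$$
For regular $f$ and rapidly decreasing $\psi$, we have
$$\Omega_\rho(y):=\int|\psi(z)|\,|f(y-\rho z)-f(y)|\,dz=O_w(\rho^{1-\gamma}),$$
because the increment is supported in $|y|\le C+|z|$. Since $\phi$ has integral one and its derivatives have integral zero, it follows that
$$F_\rho f-f=O_w(\rho^{1-\gamma}),\qquad\nabla^jF_\rho f=O_w(\rho^{1-\gamma-j})\quad(j\ge1).\tag{A.3}$$

**Lemma 1.** *The images $p$, $p\circ a_\lambda$ and $p\circ a_{\lambda_o}\circ b_\lambda$ are regular, uniformly in $\lambda$, and*
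$$\|p\circ a_\lambda-p\circ a_{\lambda'}\|\le C|\lambda-\lambda'|^{1-\gamma}.\tag{A.4}$$

*Proof.* Apply (3) and (A.1) to fields that are constant near the support of $p$. This gives $\|\nabla G_\rho p\|\le C\rho^{-\gamma}$. With $\mathcal F$ denoting the Fourier transform, we obtain $\int_{|\xi|\le R}|\xi|^2|\mathcal Fp|^2\le CR^{2\gamma}$ for $R\ge1$. As $\gamma<1$, summing over dyadic shells gives $\int_{|\xi|>R}|\mathcal Fp|^2\le CR^{2\gamma-2}$. Plancherel's theorem with $R=1/|z|$ proves (A.2) for $p$.

Now split $p=(p-F_tp)+F_tp$. By (A.3), the first part is $O_w(t^{1-\gamma})$ and the gradient of the second is $O_w(t^{-\gamma})$. Both bounds survive the compositions. Taking $t=|z|$ gives regularity, and taking $t=|\lambda-\lambda'|$ gives (A.4). ∎

**Lemma 2.** *Let $b$ be a diffeomorphism with $Db$, $(Db)^{-1}$ and $D^2b$ bounded, and let $f\circ b$ be regular. Let $B$ and $B^{-1}$ range over a bounded set. For $j=0,1$,*
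$$\big|\nabla^j\big[(F_\rho f)\circ b-F^B_\rho(f\circ b)\big](y)\big|\le C\big(|Db(y)-B|+\rho\big)\rho^{-j}\,\Omega_\rho(y),$$
*where $\Omega_\rho=O_w(\rho^{1-\gamma})$ does not depend on $B$.*

*Proof.* Put $J=|\det Db|$ and $z'=(b(y)-b(y-\rho z))/\rho$. Both terms are integrals of $(f\circ b)(y-\rho z)$ against kernels in $z$. For $j=0$ the kernels are
$$\phi(z')J(y-\rho z)\quad\text{and}\quad\phi(Bz)|\det B|.$$
For $j=1$ they are
$$\rho^{-1}Db(y)^T\nabla\phi(z')J(y-\rho z)\quad\text{and}\quad\rho^{-1}B^T\nabla\phi(Bz)|\det B|.$$
We have $|z'|,|Bz|\ge c|z|$, together with
$$|z'-Bz|\le|Db(y)-B||z|+C\rho|z|^2,\qquad\big|J(y-\rho z)-|\det B|\big|\le C(|Db(y)-B|+\rho|z|).$$
Since $\phi$ is Schwartz, the kernels differ by at most $C(|Db(y)-B|+\rho)\rho^{-j}\psi(z)$ for a rapidly decreasing $\psi$. Their difference has integral zero, because both operators reproduce constants. We may therefore subtract $(f\circ b)(y)$ inside the integral, which gives the claim. ∎

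Define the bilinear form
$$\mathcal B_s(f,\tilde f)=\rho^{2\gamma}\langle F_{\rho/s}f,F_\rho\tilde f\rangle.$$
It is symmetric and positive semidefinite, since $h\ge0$.

**Lemma 3.** *There is a positive multiple $Q$ of $Q_0$, depending on the filter, such that*
$$\mathcal B_s(W\cdot\nabla p,W\cdot\nabla p)\longrightarrow\kappa(s)Q(W)\qquad(\rho\to0).$$
*The same limit holds for $\rho^{2\gamma}\langle W\cdot\nabla F_{\rho/s}p,W\cdot\nabla F_\rho p\rangle$.*

*Proof.* Let $M(R)=(2\pi)^{-2}\int_{|\xi|\le R}|\mathcal F(W\cdot\nabla p)|^2$. By (3) and (A.1),
$$\rho^{2\gamma}\int e^{-\rho^2u^2/2}\,dM(u)\to Q_0(W).$$
Karamata's theorem [13, Theorem 1.7.1] states that, for a positive measure $\mu$ on $[0,\infty)$ and $c\ge0$, the relation $t^\gamma\int e^{-tx}d\mu\to c$ as $t\to0$ implies $x^{-\gamma}\mu[0,x]\to c/\Gamma(1+\gamma)$ as $x\to\infty$. Hence $R^{-2\gamma}M(R)\to c_\gamma Q_0(W)$ with $c_\gamma>0$.

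Put $H(u)=h(u)h(u/s)$. Integration by parts and dominated convergence give
$$\rho^{2\gamma}\int H(\rho u)\,dM(u)=-\int_0^\infty H'(u)\,\rho^{2\gamma}M(u/\rho)\,du\to2\gamma c_\gamma Q_0(W)\int_0^\infty H(u)u^{2\gamma-1}du.$$
This is the first claim. The second follows from (A.1) and (A.3). ∎

## Appendix B. Proof of Proposition 2

### B.1 The step in reference coordinates

Put $P=F_\rho p$, $Z=\hat q\circ b_\lambda$, $J=|\det Db_\lambda|$ and $W_v=\sqrt J\,V_v$. A change of variables gives
$$v^T\mathcal Gv=\|W_v\cdot\nabla P\|^2,\qquad v\cdot g=\langle Z-P,\ JV_v\cdot\nabla P\rangle.\tag{B.1}$$
By Lemma 3 and Assumption 2, we can normalize the parameters so that $Q(W_v)=|v|^2$ at $\lambda_o$. Only $W_v$ depends on $\lambda$ in the first formula. Thus (A.3) gives
$$\rho^{2\gamma}\mathcal G=I+o(1),\qquad D\mathcal G=O(\rho^{-2\gamma}).$$

The least-squares step produced by a residual $f$ consequently has length at most $C\rho^\gamma\|f\|$. The filtered noise has norm at most $\nu$. The noiseless residual has norm at most $C(e+\rho)^{1-\gamma}$, by (A.3) and (A.4). This proves (a).

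From now on $\nu=0$. Differentiating $a_\lambda\circ b_\lambda=\mathrm{id}$ gives $\partial_vZ=-V_v\cdot\nabla Z$. The vector $g$ is the gradient of $-\frac12\|\hat q-\hat p_\lambda\|^2$, so $K(\lambda)=-\rho^{2\gamma}Dg$ is symmetric. For $|v|=1$, differentiating (B.1) gives
$$v^TK(\lambda)v=\rho^{2\gamma}\langle W_v\cdot\nabla Z,\ W_v\cdot\nabla P\rangle+O(\rho^\gamma).\tag{B.2}$$
By (A.3), the main term is bounded and its $\lambda$-derivative is $O(1/\rho)$. Also,
$$DT_\rho=I+\mathcal G^{-1}Dg-\mathcal G^{-1}(D\mathcal G)\mathcal G^{-1}g,$$
and the last term is $O(|T_\rho(\lambda)-\lambda|)=o(1)$. With $K_\rho=K(\lambda_o)$, we obtain
$$DT_\rho(\lambda)=I-K(\lambda)+o(1),\qquad K(\lambda)=K_\rho+O(e/\rho)+o(1).\tag{B.3}$$
All the quadratic forms here are bounded and finite-dimensional. It therefore suffices to estimate them for each fixed unit vector $v$.

### B.2 Proof of (c)

Take $\lambda=\lambda_o$, write $W=W_v$, and fix $\epsilon>0$. Choose finitely many smooth functions with $\sum_l\chi_l^2=1$, as follows. The function $\chi_0$ vanishes near $\operatorname{supp}p$ and equals one outside a compact set. Each other $\chi_l$ is supported within distance $\epsilon$ of a point $y_l\in\operatorname{supp}p$. Put $B_l=Db_{\lambda_o}(y_l)$.

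Insert $\sum_l\chi_l^2$ into (B.2). Since $\chi_0W\cdot\nabla p=0$, formula (A.1) gives $\|\chi_0W\cdot\nabla P\|=O(1)$. The term $l=0$ is thus $o(1)$.

In the other terms, Lemma 2 allows us to replace $Z$ by $F_\rho^{B_l}p$. The total error is $O(\epsilon+\rho)$, with a constant independent of the partition, because the bound in Lemma 2 is pointwise. With $f_l=\chi_lW\cdot\nabla p$, formula (A.1) then yields
$$v^TK_\rho v=\sum_{l\ge1}\rho^{2\gamma}\langle F^{B_l}_\rho f_l,F_\rho f_l\rangle+O(\epsilon)+o(1).$$
As $h$ is nonincreasing,
$$h(\rho|\xi|/s_-)\le h(\rho|B_l^{-T}\xi|)\le h(\rho|\xi|/s_+).$$
By Plancherel's theorem, the $l$-th term lies between $\mathcal B_{s_-}(f_l,f_l)$ and $\mathcal B_{s_+}(f_l,f_l)$. Lemma 3 gives their limits $\kappa(s_\pm)Q(\chi_lW)$. Finally, $\sum_{l\ge1}Q(\chi_lW)=Q(W)=1$. Letting $\rho\to0$ and then $\epsilon\to0$ proves (c).

### B.3 Proof of (b)

We must show that $v\cdot g=o(\rho^{1-2\gamma})$ at $\lambda_o$. Insert the same partition into (B.1). Since $\|Z-P\|=O(\rho^{1-\gamma})$, the term $l=0$ is $O(\rho^{1-\gamma})$. Replacing $Z$ by $F_\rho^{B_l}p$ in the other terms costs $O((\epsilon+\rho)\rho^{1-2\gamma})$ in total.

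Fix $l\ge1$ and put $U=\chi_l^2JV_v$. By (A.1) and (A.3), the remaining term is
$$\langle(F^{B_l}_\rho-F_\rho)p,\ U\cdot\nabla P\rangle=\langle\psi_\rho*p,\ U\cdot\nabla p\rangle+O(\rho^{1-\gamma}).$$
Here $\psi=\phi*(\phi^{B_l}-\phi)$ is even and has integral zero, and $\psi_\rho=\rho^{-2}\psi(\cdot/\rho)$. Integrate by parts, and symmetrize using the oddness of $\nabla\psi$. The pairing becomes
$$-\langle p\operatorname{div}U,\psi_\rho*p\rangle-\frac12\iint p(y)\,p(y-\rho z)\,\frac{U(y)-U(y-\rho z)}{\rho}\cdot\nabla\psi(z)\,dz\,dy.$$
The first term is $O(\rho^{1-\gamma})$, because $\int\psi=0$.

In the second term, replacing the difference quotient by $DU(y)z$ costs $O(\rho)$. Since $\int z_i\partial_j\psi=-\delta_{ij}\int\psi=0$, we may then replace $p(y-\rho z)$ by $p(y-\rho z)-p(y)$. By (A.2), this term is also $O(\rho^{1-\gamma})$.

Altogether, $|v\cdot g|\le C\epsilon\rho^{1-2\gamma}+C_\epsilon\rho^{1-\gamma}$. As $\epsilon$ is arbitrary, (b) follows.

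### B.4 Proof of (d)

Let $c=a_{\lambda_o}\circ b_\lambda$, $f=q\circ b_\lambda=p\circ c$ and $W=W_v$. For some $m$,
$$|Db_\lambda-sR|+|Dc-I|\le Ce(1+|y|)^m.$$
Lemma 2 with $B=sR$, followed by (A.1), turns (B.2) into
$$v^TK(\lambda)v=\mathcal B_s(W\cdot\nabla f,W\cdot\nabla p)+o(1).$$
We estimate the two diagonal values of $\mathcal B_s$. The field $W$ differs from its value at $\lambda_o$ by $e$ times a function of polynomial growth. Hence (A.1), (A.3) and Lemma 3 give
$$\mathcal B_s(W\cdot\nabla p,W\cdot\nabla p)=\kappa(s)+o(1).$$

For the other value, apply (A.1), and then Lemma 2 with $b=c$ and $B=I$. This replaces $\nabla F_tf$ by $\nabla[(F_tp)\circ c]$ for $t=\rho$ and $t=\rho/s$. After a change of variables,
$$\mathcal B_s(W\cdot\nabla f,W\cdot\nabla f)=\rho^{2\gamma}\langle W'\cdot\nabla F_{\rho/s}p,\ W'\cdot\nabla F_\rho p\rangle+o(1),$$
where $W'=(|\det Dc|^{-1/2}Dc\,W)\circ c^{-1}$. This field is close to the value of $W_v$ at $\lambda_o$ in the same sense. The right side is therefore $\kappa(s)+o(1)$.

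The Cauchy–Schwarz inequality for $\mathcal B_s$ gives $|v^TK(\lambda)v|\le\kappa(s)+o(1)$. Together with (B.3), this proves (d). ∎

## Appendix C. Proofs of the Convergence Results

### C.1 Proof of Theorem 1

Choose $\beta\in(\alpha,r)$. By Proposition 2(c), for small $\delta$ and $\rho$ the noiseless step satisfies $\|DT_\rho\|\le\beta$ on the ball $e\le\delta\rho$. Parts (a) and (b) then give
$$e_{k+1}\le\beta\delta\rho_k+o(\rho_k)+C\nu\rho_k^\gamma.$$
The last term is at most $CC_0^{\gamma-1}\rho_k$. For small $\rho_*$ and large $C_0$, the total is at most $r\delta\rho_k\le\delta\rho_{k+1}$. ∎

### C.2 Proof of Theorem 2

We first show that a run which falls behind its schedule cannot catch up.

**Lemma 4.** *For each $r\in(0,1)$ there are $L\ge1$ and $\eta>0$ with the following property. If*
$$L\bar\rho\le e_k\le\eta,\qquad\nu\le e_k^{1-\gamma},\qquad\rho_j\le\bar\rho\,r^{j-k}\quad(j\ge k),$$
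*then $|\lambda_j-\lambda_k|\le e_k/2$ for all $j\ge k$.*

*Proof.* As long as the conclusion holds, Proposition 2(a) bounds step $j$ by $C\rho_j^\gamma e_k^{1-\gamma}$. These bounds sum to at most $CL^{-\gamma}e_k/(1-r^\gamma)$, which is less than $e_k/2$ for large $L$. The claim follows by induction. ∎

Choose $r<1$ and $\beta$ with $\limsup\rho_k^{1/k}<r<\beta<\alpha$. Then $\rho_j\le r^j$ for large $j$.

For (i), Proposition 2(c) gives $DT_\rho=(1-\kappa(s))I+O(\delta)+o(1)$ on the ball $e\le\delta\rho$. For small $\delta$ and $\rho$, it follows that on this ball
$$|T_\rho(\lambda)-T_\rho(\lambda')|\ge\beta|\lambda-\lambda'|.\tag{C.1}$$
Two tracking runs therefore satisfy $\beta^{j-k}|\lambda_k-\lambda'_k|\le2\delta r^j$ for all $j\ge k$. This forces $\lambda_k=\lambda_k'$.

For (ii), we have $\alpha=1-\kappa(s)$. By Proposition 2(d), for any $\beta<\alpha$ the inequality (C.1) holds on a fixed ball around $\lambda_o$, for all small $\rho$. Let $\mathcal U$ be a concentric ball, no larger than this one and of radius at most $\eta$.

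Consider a convergent run with $\lambda_k\in\mathcal U$ and $k$ large. Whenever $j\ge k$ and $\lambda_j\in\mathcal U$, Lemma 4 with $\bar\rho=r^j$ forces $e_j<Lr^j$. Proposition 2(a) then gives $e_{j+1}=O(r^j)$, so $\lambda_{j+1}\in\mathcal U$. By induction, $e_j<Lr^j$ for all $j\ge k$. Applying (C.1) to two such runs again gives $\lambda_k=\lambda_k'$.

For the last statement, choose $\beta<\alpha$ larger than the rates of both runs. They eventually stay in the ball where (C.1) holds. Their distance is $o(\beta^j)$, so it must eventually be zero. ∎

### C.3 Proof of Corollary 1

By Theorem 2(ii), a convergent run passes through one prescribed point at every sufficiently late stage. It thus suffices to show that, for each $\rho>0$, preimages of null sets under $T_\rho$ are null.

First, $\mathcal G$ is invertible everywhere. Suppose $V\cdot\nabla P=0$ for a nonzero infinitesimal similarity $V$. Unless $V$ is a rotation field, almost all its orbits are unbounded, and the decay of $P$ forces $P=0$. A rotation field commutes with $G_\rho$, which is injective, so in that case $V\cdot\nabla p=0$. Both conclusions contradict Assumption 2.

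The Gaussian kernel and the compact supports make $T_\rho$ real analytic on the connected domain $\sigma>0$. It remains to show that its Jacobian determinant is not identically zero.

As $|t|\to\infty$ with $\sigma$ and $\theta$ fixed, the contribution of $q$ to $DT_\rho$ vanishes. Let $V\cdot\nabla P$ be the projection of $-P$ onto the tangent space. In complex notation, write $V(y)=-(\mu+i\vartheta)y-\tau$. With $q=0$, the step is
$$(\sigma,\theta,t)\mapsto\big((1+\mu)\sigma,\ \theta+\vartheta,\ t+\sigma R_\theta\tau\big),$$
whose Jacobian determinant is $1+\mu$. Integration by parts gives
$$\|V\cdot\nabla P\|^2=-\langle P,V\cdot\nabla P\rangle=-\mu\|P\|^2.$$
If $\mu=-1$, the projection has the same norm as $P$, so $V\cdot\nabla P=-P$. Then $P$ grows exponentially along the backward flow of $V$. This is impossible, since $P$ is bounded and nonzero.

The critical set of $T_\rho$ is therefore null, and $T_\rho$ is a local diffeomorphism elsewhere. ∎

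### C.4 Proof of Theorem 3

Fix $\beta\in(r,\alpha)$, and choose $N$ with $\epsilon\beta^N/2\ge Lr^N$, where $L$ is given by Lemma 4. Taking $c\le1$, Proposition 2(a) gives $e_k\le C_N\rho_0$ for $k\le N$. For small $\rho_*$, these iterates lie in the fixed ball where the noiseless step satisfies (C.1). Parts (a) and (b) yield
$$e_{k+1}\ge\beta e_k-o(\rho_0)-Cc\rho_0\qquad(k<N).$$
For small $\rho_*$ and $c$, we obtain $e_k\ge\epsilon\beta^k\rho_0/2$ for $k\le N$. We can also ensure that $\nu\le e_N^{1-\gamma}$ and $e_N\le\eta$. Lemma 4, with $\bar\rho=r^N\rho_0$, gives $e_k\ge\epsilon\beta^N\rho_0/4$ for all later $k$. Decreasing $c$ if necessary completes the proof. ∎

## Appendix D. Proofs of the Results on Filter Selection

### D.1 Proof of Theorem 4

Put $x=(S^2-1)/(S^2+1)$. By (5), the Gaussian has $\kappa(S)=(1+x)^\gamma$ and $\kappa(1/S)=(1-x)^\gamma$. Concavity gives $\kappa(S)+\kappa(1/S)\le2$, which proves (i).

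For any filter, the substitution $u\mapsto Su$ in (4) gives $\kappa(S)=S^{2\gamma}\kappa(1/S)$. By (6),
$$1+r^*\ge\kappa(S)=S^{2\gamma}\kappa(1/S)\ge S^{2\gamma}(1-r^*).$$
Hence $r^*\ge\tanh(\gamma\log S)$.

For $h(u)=e^{-u^{2\gamma}}$, formula (4) gives
$$\kappa(s)=\frac{2}{1+s^{-2\gamma}}=1+\tanh(\gamma\log s),$$
so the bound is attained. This $h$ is not smooth at the origin. However, it is a limit in $L^2(u^{2\gamma-1}du)$ of smooth, nonincreasing, compactly supported functions equal to one near zero. These define filters, and (4) is continuous in that norm. This proves (ii). ∎

### D.2 Proof of Proposition 3

For a target with zoom $s$, we have $F_{s\rho}q=\hat p_{\lambda_o}$ exactly. By (A.3), the first-order expansion of $\hat p_{\lambda_o}$ about $\lambda_k$ has a remainder of norm $O(e_k^2\rho_k^{-1-\gamma})$.

The kernels of sizes $\sigma_k$ and $s$ have equal integrals, and differ by at most $Ce_k$ times a rapidly decreasing function. Hence (A.2) gives
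$$\|F_{\sigma_k\rho_k}q-F_{s\rho_k}q\|\le Ce_k\rho_k^{1-\gamma}.$$
Multiplying both errors by the factor $C\rho_k^\gamma$ from Appendix B.1, we get
$$e_{k+1}\le C(e_k^2/\rho_k+e_k\rho_k).$$
If $e_k\le\rho_k^2$, this is at most $2C\rho_k^3\le\rho_k^{8/3}=\rho_{k+1}^2$ for small $\rho_0$. ∎

## Appendix E. Proof of Proposition 1

For (i), put $f=j\,W\cdot\mathbf n$. By (A.1), the norm $\|W\cdot\nabla G_\rho p\|$ differs by $O(1)$ from $\|G_\rho(f\,d\ell)\|$. Moreover,
$$\rho\,\|G_\rho(f\,d\ell)\|^2=\int_\Gamma f(y)\int_\Gamma\frac{e^{-|y-y'|^2/(2\rho^2)}}{2\pi\rho}\,f(y')\,d\ell(y')\,d\ell(y).$$
The inner integral is uniformly bounded, because $\Gamma$ has length $O(R)$ in any disc of radius $R$. Away from the endpoints, it tends to $f(y)/\sqrt{2\pi}$. Dominated convergence proves (i).

For (ii), fix $W$ and let $Y_\rho=\zeta W\cdot\nabla G_\rho X$. The spectral representation of $X$ gives
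$$\rho^{2\gamma}\,\mathbb E\|Y_\rho\|^2\to c\int\zeta^2|W|^2.$$
The covariance operator $\Sigma_\rho$ of $Y_\rho$ has uniformly bounded norm, since $|\xi|^2(1+|\xi|^2)^{\gamma-2}$ is bounded. Therefore
$$\operatorname{Var}\big(\rho^{2\gamma}\|Y_\rho\|^2\big)=2\rho^{4\gamma}\operatorname{tr}\Sigma_\rho^2=O(\rho^{2\gamma}).$$
Chebyshev's inequality and the Borel–Cantelli lemma give almost sure convergence along $\rho=m^{-1/\gamma}$, $m\in\mathbb N$.

Almost surely, the $L^2$ norm of $X$ on a disc grows at most polynomially with the radius. The estimate following (A.1) thus applies to $X$ and the compactly supported field $\zeta W$. It shows that both $\|Y_\rho\|$ and $\|W\cdot\nabla G_\rho p\|$ differ by $O(1)$ from $\|G_\rho(W\cdot\nabla p)\|$. This last quantity is monotone in $\rho$. Consecutive terms of the sequence have ratio tending to one, so the full limit (3) exists.

Apply this to a countable family of fields that is dense in the uniform norm and includes the coordinate fields cut off away from the support of $\zeta$. The latter give $\|\nabla G_\rho p\|\le C\rho^{-\gamma}$. This bound extends the limit to all $W$ by uniform approximation. ∎
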